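# Best-of-Both-Worlds Guarantees for Multi-Armed Bandits: FTRL with General Regularizers Need Not Pay for Multiple Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Regularized-Leader (FTRL) can achieve logarithmic regret on stochastic bandits together with $\sqrt T$-type regret on adversarial ones. Jin, Liu and Luo (2023) proved such guarantees for the log-barrier, Shannon and $\beta$-Tsallis regularizers without assuming a unique optimal arm. Their bounds, however, charge every optimal arm as much as the hardest sub-optimal arm, and they asked whether this can be avoided. We remove this charge for all three regularizers, so that the i.i.d. regret bound depends only on the horizon and the positive gaps. Our algorithm needs no auxiliary log-barrier, and for the two entropies its adversarial bound has no $\log T$ factor. For every $\beta\ge 1/2$ it is minimax optimal, and its gap-dependent bound is sharper than the published bounds for Tsallis-INF. We also determine the cost of drift among the optimal arms and settle a conjecture of Jin et al. about their learning rate.

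## 1 Introduction

In a multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. With i.i.d. losses, the optimal regret grows as $H\log T$. Here $H=\sum_{i\in V}1/\Delta_i$, where $V$ is the set of sub-optimal arms and $\Delta_i$ is the gap of arm $i$ (Lai and Robbins, 1985; Auer et al., 2002a). With adversarial losses, the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al., 2002b; Audibert and Bubeck, 2009).

A *best-of-both-worlds* (BOBW) algorithm approaches both rates without being told which case it faces (Bubeck and Slivkins, 2012). FTRL is now the standard route to such guarantees (Wei and Luo, 2018; Zimmert and Seldin, 2021), but most analyses require the set $U$ of optimal arms to be a singleton.

Ito (2021) lifted this requirement for Tsallis-INF, which is FTRL with the $1/2$-Tsallis entropy. Jin et al. (2023) lifted it for the log-barrier, the Shannon entropy and all Tsallis entropies, using arm-dependent learning rates. In their bounds $H$ becomes

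$$\mathbb G=H+\frac{|U|}{\Delta_{\min}},\qquad \Delta_{\min}=\min_{i\in V}\Delta_i,$$

which can be $K$ times larger. They left open whether the new term can be removed, whether their linear dependence on a drift parameter $D$ is needed, and whether their auxiliary log-barrier can be dropped. They also conjectured an inequality that would remove a $\sqrt{\log T}$ factor from their adversarial Tsallis bound.

We answer these questions with one algorithm and one analysis. Table 1 gives an overview.

- **Log-barrier.** The stochastic regret is $O(H\log T)$ for any number of optimal arms.
- **Shannon entropy.** The stochastic regret is $O(H\log^2T)$, and the adversarial regret improves to the Exp3 rate $O(\sqrt{KT\log K})$.
- **$\beta$-Tsallis entropy.** The stochastic regret is $O(H\log T)$, and the adversarial regret has order $\sqrt T$, for every fixed $\beta$. For $\beta\ge1/2$ we obtain $O(\sqrt{KT})$ and a smaller logarithm. This improves on Ito (2021) and on Masoudian and Seldin (2021) even at $\beta=1/2$.

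**Table 1.** Orders of the regret for i.i.d. (Sto.) and adversarial (Adv.) losses, with $\beta$ fixed. The positive gaps are sorted as $\Delta_1\le\dots\le\Delta_{|V|}$.

| Regularizer | Setting | Jin et al. (2023) | This paper |
|---|---|---|---|
| Log-barrier | Sto. | $\mathbb G\log T+K^2/\sqrt{\log T}$ | $H\log T$ |
| | Adv. | $\sqrt{KT\log T}$ | $\sqrt{KT\log T}$ |
| Shannon | Sto. | $\mathbb G\log^2T+K^2\log^{3/2}T$ | $\sum_{i\in V}\log^2(e+T\Delta_i^2)/\Delta_i$ |
| | Adv. | $\sqrt{KT}\log T$ | $\sqrt{KT\log K}$ |
| Tsallis, $\beta<1/2$ | Sto. | $\mathbb G\log T+K^2$ | $\sum_{i\in V}\log(e+T\Delta_i^2)/\Delta_i$ |
| | Adv. | $\sqrt{KT\log T}$ | $\sqrt{KT\log K}$ |
| Tsallis, $\beta\ge1/2$ | Sto. | $\mathbb G\log T+K^2$ | $\sum_{i\in V}\log(e+T\Delta_i^2/i)/\Delta_i$ |
| | Adv. | $\sqrt{KT\log T}$ ($\sqrt{KT}$ if $\beta=1/2$) | $\sqrt{KT}$ |

**Techniques.** Following Ito (2021), we compare the learner with FTRL restricted to $U$. As in Jin et al. (2023), the difference splits into a part for the sub-optimal arms, a part for the optimal arms, and a residual. Both papers show that the second part is nonpositive. In the analysis of Jin et al., the residual is what produces $|U|/\Delta_{\min}$.

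Our main observation is that the second part is negative enough to cancel the harmful portion of the residual, arm by arm. We prove this by making the monotonicity theorem of Jin et al. quantitative. The whole round is analyzed through a single scalar dual variable, so consecutive iterates need not be multiplicatively close. This is why no auxiliary log-barrier is required.

**Related work.** Masoudian and Seldin (2021) refined the logarithms in the Tsallis-INF bound under uniqueness. Ito et al. (2024) obtained $O(\sqrt{KT})$ for every fixed $\beta$ with a learning rate common to all arms. Their stochastic bound needs uniqueness and scales with $K/\Delta_{\min}$. The recent data-dependent guarantees of Nguyen et al. (2025) and Zhang (2026) also assume uniqueness.

EXP3++ (Seldin and Lugosi, 2017) has leading terms comparable to our Shannon bounds for i.i.d. and adversarial losses. It estimates the gaps explicitly and has additive terms of order $K/\Delta_i^3$. Logarithms that shrink with the number of competing arms were obtained for UCB-type algorithms by Lattimore (2015). Ji et al. (2026) study the minimax regret of purely stochastic bandits with several optimal arms.

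Our learning rate is a variant of the schedule of Jin et al., and follows the principle that Ito et al. (2024) call stability–penalty matching. The linear bonus that we use for the log-barrier resembles the bias in Exp3.P (Auer et al., 2002b). Negative regret terms created by learning rates or bonuses have been used for other purposes by Agarwal et al. (2017) and Dann et al. (2023).

## 2 Preliminaries

Let $T\ge K\ge2$. In round $t$, the environment chooses $\ell^t\in[0,1]^K$ and the learner draws an arm $i^t$ from a distribution $p^t$. The two choices are independent given the past, and the learner observes only $\ell^t_{i^t}$. We write $\mathbb E^t$ for expectation given the past. The regret is

$$\mathrm{Reg}^T=\mathbb E\Big[\sum_{t=1}^T(\ell^t_{i^t}-\ell^t_{i^\star})\Big],\qquad i^\star\in\arg\min_i\mathbb E\Big[\sum_{t=1}^T\ell^t_i\Big].$$

Let $N_i=\sum_{t\le T}p_i^t$. From now on, $O(\cdot)$ hides only absolute constants.

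**The two settings.** The adversarial setting places no restriction on the losses. The stochastic setting is the self-bounding regime of Zimmert and Seldin (2021): for some $\Delta\in[0,1]^K$ and $C\ge0$,

$$\mathrm{Reg}^T\ge\sum_i\Delta_i\,\mathbb E[N_i]-C.\tag{1}$$

I.i.d. losses satisfy (1) with $C=0$. Corrupted i.i.d. losses satisfy it with $C$ of the order of the total corruption.

**Multiple optimal arms.** Let $U=\{i:\Delta_i=0\}$, assumed nonempty, and $V=[K]\setminus U$. We label the arms so that $V=\{1,\dots,|V|\}$ and $\Delta_1\le\dots\le\Delta_{|V|}$. As in Ito (2021) and Jin et al. (2023), the drift of the zero-gap arms is

$$D=\mathbb E\Big[\sum_{t=1}^T\max_{i\in U}\mathbb E^t[\ell_i^t-\ell^t_{i^\star}]\Big]\ge0.\tag{2}$$

It vanishes for i.i.d. losses when $\Delta$ is the true gap vector.

## 3 Algorithms and Results

Each regularizer is described by a concave function $h$ and an exponent $\beta\in[0,1]$:

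$$h(x)=\begin{cases}\log x&\text{log-barrier }(\beta=0),\\ x^\beta/(\beta(1-\beta))&\text{Tsallis entropy }(0<\beta<1),\\ x\log(e^2/x)&\text{Shannon entropy }(\beta=1).\end{cases}$$

In all cases, on $(0,1]$, we have $h''(x)=-x^{\beta-2}$ and $h'\ge1$, and $xh'(x)$ is nondecreasing. Also $h'(x)\to\infty$ as $x\to0$.

> **Algorithm 1.** Input: $h$, $\beta$, and $\omega\in(0,1]$. Set $\gamma_i^1=32K^\beta$ and $B_i^1=\hat L_i^1=0$. For $t=1,2,\dots$:
>
> 1. Let $p^t$ minimize $\sum_if_i^t(p_i)$ over the simplex, where $f_i^t(x)=(\hat L_i^t-B_i^t)x-\gamma_i^th(x)$.
> 2. Draw $i^t\sim p^t$. Set $\hat\ell_i^t=\mathbb I\{i^t=i\}\ell_i^t/p_i^t$ and $\hat L^{t+1}=\hat L^t+\hat\ell^t$.
> 3. Set $z_i^t=\max\{p_i^t,(\gamma_i^t)^{-1/\beta}\}$, or $z_i^t=p_i^t$ if $\beta=0$. Let
> $$A_i^t=(z_i^t)^{1-\beta}/\gamma_i^t,\qquad s_i^t=8A_i^t/z_i^t.$$
> 4. Update $\gamma_i^{t+1}=\gamma_i^t+\omega s_i^t/h'(z_i^t)$ and $B_i^{t+1}=B_i^t+(1-\omega)s_i^t$.

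Step 4 lowers the slope of $f_i^t$ at $z_i^t$ by $s_i^t$. A fraction $\omega$ of this change comes from the learning rate and the rest from a linear bonus. With $\omega=1$ there is no bonus, and the algorithm is plain FTRL and does not use $T$.

For the Tsallis entropy, $(\gamma_i^t)^2$ grows by an amount proportional to $(z_i^t)^{1-2\beta}$ up to constant factors, as in Jin et al. The main difference is that they clip $p_i^t$ at $1/T$. For $\beta=1/2$ and $\omega=1$ we get Tsallis-INF with $\gamma^t=\Theta(\sqrt{K+t})$.

**Main results.** We say that an algorithm *has rates* $(\mathbb W,\mathbb H)$ if $\mathrm{Reg}^T=O(\mathbb W(K))$ in every environment and, whenever (1) holds,

$$\mathrm{Reg}^T=O\Big(\inf_{0<\lambda\le1}\{\mathbb H(\lambda\Delta)+\lambda C\}+\min\{D,\mathbb W(|U|)\}\Big).\tag{3}$$

Every $\mathbb H$ below satisfies $\mathbb H(\lambda\Delta)\le\mathbb H(\Delta)/\lambda$. The infimum is therefore $O\big(\mathbb H(\Delta)+\sqrt{C\,\mathbb H(\Delta)}\big)$.

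**Theorem 3.1 (Log-barrier).** *With $\omega=1/\log(eT)$, Algorithm 1 has rates*

$$\mathbb W(k)=\sqrt{kT\log(eT)},\qquad\mathbb H(\Delta)=\sum_{i\in V}\frac{\log(eT)}{\Delta_i}.$$

This is the only regularizer for which we need the bonus or knowledge of $T$.

**Theorem 3.2 (Shannon entropy).** *With $\omega=1$, Algorithm 1 has rates*

$$\mathbb W(k)=\sqrt{kT\log(ek)},\qquad\mathbb H(\Delta)=\sum_{i\in V}\frac{\log^2(e+T\Delta_i^2)}{\Delta_i}.$$

**Theorem 3.3 (Tsallis entropy).** *For $\beta\in[1/2,1)$ and $\omega=1$, Algorithm 1 has rates*

$$\mathbb W(k)=\sqrt{\frac{kT}{1-\beta}},\qquad\mathbb H(\Delta)=\frac1{1-\beta}\sum_{i\in V}\frac{\log(e+T\Delta_i^2/i)}{\Delta_i}.$$

*For $\beta\in(0,1/2)$ and any $\omega\in[\beta,1]$, it has rates*

$$\mathbb W(k)=\sqrt{\frac\omega\beta\,kT\Big(\frac1\beta+\log k\Big)},\qquad\mathbb H(\Delta)=\frac\omega\beta\sum_{i\in V}\frac{1/\beta+\log(e+T\Delta_i^2)}{\Delta_i}.$$

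Thus $\omega=1$ gives the entries of Table 1 for every fixed $\beta$. For small $\beta$, taking $\omega=\beta$ also removes the factor $1/\beta$ that multiplies $\log T$ in Jin et al.

**Comparison with Tsallis-INF.** Take $\beta=1/2$. Without uniqueness, Ito (2021) gives $O(H\log T+\sqrt{CH\log T}+D+K)$. Theorem 3.3 deletes $K$, caps $D$ at $\sqrt{|U|T}$, and shrinks each logarithm.

With uniqueness, the leading terms in Masoudian and Seldin (2021) are

$$H\log\Big(e+\frac{|V|T}{H^2}\Big)+\sqrt{CH\Lambda},\qquad\Lambda=\log\Big(e+\frac{|V|T}{CH}\Big).$$

The infimum in (3) is never of larger order. Indeed, $\log(e+x^2)\le2\log(e+x)$ and Jensen's inequality with weights $1/(H\Delta_i)$ give

$$\mathbb H(\lambda\Delta)\le\frac{4H}\lambda\log\Big(e+\frac{2\lambda\sqrt{|V|T}}H\Big),$$

and it remains to take $\lambda^2=\min\{1,H\Lambda/C\}$. Our bound can also be of smaller order. With one gap $K^{-2}$, all other positive gaps $1$, $C=D=0$ and $T=\lceil K^4\log K\rceil$, it is $O(K^2\log\log K)$. Both earlier bounds are of order $K^2\log K$.

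**The remaining questions of Jin et al.** Linear dependence on $D$ is unavoidable up to $\sqrt{|U|T}$. Hence the last term of (3) has the optimal order for each fixed $\beta\in[1/2,1)$.

**Proposition 3.4.** *Let $2\le m\le K$ and $0<d\le\sqrt{mT}/6$. For every algorithm there is an environment satisfying (1) with $|U|=m$, $\Delta_i=1/2$ on $V$, $C=0$ and $D=d$, in which $\mathrm{Reg}^T\ge d/4$.*

Our theorems show that the auxiliary log-barrier is unnecessary with a suitable schedule. It cannot simply be deleted from the earlier algorithm.

**Proposition 3.5.** *Run the Shannon-entropy algorithm of Jin et al. without its auxiliary log-barrier on the constant losses $\ell^t=(0,1)$. Then $\mathrm{Reg}^T\ge T^{1/3}$ for all large $T$.*

Finally, Jin et al. (2023, Appendix C.2) conjectured that, for every $\beta\in(0,1)$ and all distributions $p^1,\dots,p^T$,

$$\Sigma:=\sum_{i=1}^K\sum_{t=1}^T\frac{(p_i^t)^{1-\beta}}{\sqrt{1+\sum_{\tau\le t}\max\{p_i^\tau,1/T\}^{1-2\beta}}}=O(\sqrt{KT}).$$

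**Proposition 3.6.** *If $\beta\ge1/2$, then $\Sigma\le4\sqrt{KT}$. If $\beta<1/2$, the conjecture fails: for every $K\ge3$ and arbitrarily large $T$, some sequence has $\Sigma=\Omega(\sqrt{\beta KT\log K})$.*

The second statement concerns the sum $\Sigma$ and is not a lower bound on regret. The three propositions are proved in Appendix B.

## 4 Analysis

Set $\kappa=\omega/\beta$ and $\iota=1/(\beta(1-\beta))$ for the Tsallis entropy. Set $\kappa=1$ and $\iota=\log(eT)$ for the other two regularizers. In all cases $\kappa\ge1$.

In this section $U$ is *any* nonempty set of arms, $V$ is its complement, and $D$ is defined by (2) for this $U$. Our goal is a bound in which the arms of $U$ enter only through $D$.

**Theorem 4.1.** *In each configuration of Theorems 3.1–3.3,*

$$\mathrm{Reg}^T\le D+O\Big(\iota|V|+\kappa\,\mathbb E\Big[\sum_{i\in V}\sum_{t=1}^TA_i^t\Big]\Big).$$

For a nonempty set $I$ of arms, let

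$$\Phi_I^t=\min\Big\{\sum_{i\in I}f_i^t(x_i):\ x_i>0,\ \sum_{i\in I}x_i=1\Big\}.$$

The minimum is attained because the derivatives tend to $-\infty$ at $0$. The minimizer for $I=[K]$ is $p^t$. Let $q^t$ be the minimizer for $I=U$, padded with zeros; this is Ito's benchmark. Define

$$G^t=\Phi_U^t-\Phi_{[K]}^t,\qquad X^t=\langle p^t-q^t,\hat\ell^t\rangle+G^{t+1}-G^t.$$

**Lemma 4.2.** *In every round, $\mathbb E^t[X^t]\le109\kappa\sum_{i\in V}A_i^t$.*

This section proves the lemma. Appendix A sums it over rounds to obtain Theorem 4.1 and then the main results.

If $V$ is empty, then $X^t=0$, so assume it is not. Fix $t$, drop it from the notation, and put

$$a_i=p_i^{1-\beta}/\gamma_i,\qquad b_i=\min\{a_i,p_i\},\qquad\nu=\sum_{i\in V}p_i,\qquad\bar A=\sum_{i\in V}A_i.$$

The definition of $z_i$ and the bound $\gamma_i\ge32$ give

$$a_i\le A_i\le1/32,\qquad s_i=8b_i/p_i\le8.\tag{4}$$

The next objective is $f_i^{t+1}(x)=f_i(x)+\hat\ell_ix-r_i(x)$, where

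$$r_i(x)=\omega s_i\frac{h(x)}{h'(z_i)}+(1-\omega)s_ix.$$

The function $r_i$ is increasing and concave, $r_i'(p_i)\ge r_i'(z_i)=s_i$, and $xr_i'(x)$ is nondecreasing. Therefore

$$r_i'(x)\ge\varrho_i(x):=s_i\min\{1,p_i/x\}\qquad(0<x\le1).\tag{5}$$

**Lemma 4.3.** *Replacing $r_i$ by an antiderivative $\bar r_i$ of $\varrho_i$ for all $i\in U$ does not decrease $G^{t+1}$.*

*Proof.* For $\xi\in[0,1]$, use $(1-\xi)\bar r_i+\xi r_i$ on $U$, and let $p^\xi$ and $q^\xi$ be the minimizers over $[K]$ and $U$. At each minimizer, the strictly increasing derivatives of the summands take a common value. Since $\sum_Uq_i^\xi=1\ge\sum_Up_i^\xi$, we get $q_i^\xi\ge p_i^\xi$ for all $i\in U$.

Each minimum value is concave in $\xi$. At every $\xi\in[0,1]$ it has the supergradient $-\sum_U(r_i-\bar r_i)(x_i)$, where $x$ is its minimizer. It is thus Lipschitz, with this derivative almost everywhere. The difference of the two values has derivative

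$$-\sum_{i\in U}\big[(r_i-\bar r_i)(q_i^\xi)-(r_i-\bar r_i)(p_i^\xi)\big],$$

which is nonpositive because $r_i-\bar r_i$ is nondecreasing by (5). ∎

From now on $r_i$ stands for $\bar r_i$ when $i\in U$, with $r_i'=\varrho_i$ on all of $(0,\infty)$. For $i\in V$, extend $r_i$ beyond $1$ along its tangent. Extend each $f_i$ to a $C^2$ function on $(0,\infty)$ by setting $f_i''(x)=\gamma_i/x$ for $x\ge1$. These extensions do not affect minima over a simplex.

Subtracting the same linear function from every $f_i$ changes neither $G^t$ nor $G^{t+1}$. We may therefore assume that $f_i'(p_i)=0$ for all $i$. Then $f_i'(q_i)=\delta$ for all $i\in U$, for some $\delta\ge0$.

Both $f_i'$ and $(f_i-r_i)'$ are increasing bijections from $(0,\infty)$ to $\mathbb R$. Call their inverses $P_i$ and $\tilde P_i$. They are the derivatives of the convex conjugates $F_i=f_i^*$ and $\tilde F_i=(f_i-r_i)^*$. Since $P_i'=P_i\min\{P_i,1\}^{1-\beta}/\gamma_i$,

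$$P_i\text{ is convex},\qquad P_i'/P_i^2\text{ is nonincreasing},\qquad P_i(0)=p_i,\qquad P_i'(0)=a_ip_i.\tag{6}$$

Also $P_i(\delta)=q_i$ for $i\in U$. Define

$$R_i(y,u)=\tilde F_i(y+u)-F_i(y)-uP_i(y),\qquad M_I(c)=\sum_{i\in I}R_i(0,c-\hat\ell_i).$$

By Lagrange duality, $\Phi^t_{[K]}=-\sum_iF_i(0)$ and $\Phi_U^t=\delta-\sum_UF_i(\delta)$. The next minimum over a set $I$, after the replacement, is $\max_y\{y-\sum_I\tilde F_i(y-\hat\ell_i)\}$. Using $\sum_ip_i=\sum_iq_i=1$ and Lemma 4.3, we obtain

$$X\le\min_cM_{[K]}(c)-\min_c\sum_{i\in U}R_i(\delta,c-\hat\ell_i).$$

The second minimum is attained at the solution $c^\star$ of

$$\sum_{i\in U}\tilde P_i(\delta+c^\star-\hat\ell_i)=1.\tag{7}$$

Hence, for every $c\in\mathbb R$,

$$X\le\underbrace{M_V(c)}_{\text{sub-optimal arms}}+\underbrace{\sum_{i\in U}\big[R_i(0,c^\star-\hat\ell_i)-R_i(\delta,c^\star-\hat\ell_i)\big]}_{\text{optimal arms}}+\underbrace{M_U(c)-M_U(c^\star)}_{\text{residual}}.\tag{8}$$

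We are free to choose $c$ after seeing the outcome of the round.

### Regret on Sub-Optimal Arms

**Lemma 4.4.** *For $i\in V$ and $u\le1/(4A_i)$,*

$$R_i(0,u)\le r_i(z_i)+8A_i+a_ip_iu^2.$$

*Proof.* Omit the index $i$. For $x\ge z$ we have $f''(x)\ge\gamma z^\beta/x^2$, and $f'(z)\ge f'(p)=0$. Hence $f'(2z)\ge1/(2A)$. By (4), $r'(2z)\le s\le8\le1/(4A)$. It follows that $\tilde P(u)\le2z$, so

$$\tilde F(u)-F(u)\le r(\tilde P(u))\le r(2z)\le r(z)+sz=r(z)+8A.$$

For $0\le v\le1/(4a)$, (6) gives $1/P(v)\ge(1-av)/p\ge3/(4p)$, and then $P'(v)\le(a/p)P(v)^2\le2ap$. For $v\le0$, convexity gives $P'(v)\le ap$. Since $u\le1/(4a)$, Taylor's theorem yields $F(u)-F(0)-up\le apu^2$. Add the two bounds. ∎

### Regret on Optimal Arms

The next lemma is a quantitative counterpart of Theorem 4.3 of Jin et al. (2023).

**Lemma 4.5 (Strict monotonicity).** *For $i\in U$ and every $u\in\mathbb R$,*

$$R_i(\delta,u)-R_i(0,u)\ge g_i:=4b_i\log(q_i/p_i)\ge0.$$

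*Proof.* Omit the index $i$. Fix $y$, and write $x=P(y)$ and $\tilde x=\tilde P(y+u)$. Then

$$u=f'(\tilde x)-f'(x)-\varrho(\tilde x),\qquad P'(y)=1/f''(x).$$

The function $v\mapsto vf''(v)$ is nonincreasing. Thus $f'(\tilde x)-f'(x)\le xf''(x)\log(\tilde x/x)$, whichever of $x$ and $\tilde x$ is larger. Consequently

$$\partial_yR(y,u)=\tilde x-x-uP'(y)\ge x\Big(\frac{\tilde x}x-1-\log\frac{\tilde x}x\Big)+P'(y)\varrho(\tilde x).$$

Both terms on the right are nonnegative. If $\tilde x\le2x$, then $\varrho(\tilde x)\ge\varrho(x)/2$. If $\tilde x>2x$, the first term is at least $(1-\log2)x\ge x/4$. This is at least $P'(y)\varrho(x)$, because $P'(y)\le x/32$ and $\varrho\le8$.

In both cases $\partial_yR(y,u)\ge\frac12P'(y)\varrho(P(y))$. Integrating over $[0,\delta]$ gives

$$R(\delta,u)-R(0,u)\ge\frac12\int_p^q\varrho(x)\,dx=\frac{sp}2\log\frac qp=4b\log\frac qp.\qquad∎$$

### Residual Regret

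For $i\in U$, define the weights $\pi_i=P_i'(\delta)/\sum_{k\in U}P_k'(\delta)$. They control the shift $c^\star$. They also bound the gain $g_i$ from below when arm $i$ is less likely than the set $V$.

**Lemma 4.6.** *We have $-8\le c^\star\le\sum_{i\in U}\pi_i\hat\ell_i$. Moreover, $\pi_ib_i\le g_i$ for every $i\in U$ with $p_i\le\nu$.*

*Proof.* Since $0\le\varrho_i\le8$, we have $P_i(y)\le\tilde P_i(y)\le P_i(y+8)$ on $U$. By (7) and $\hat\ell\ge0$,

$$\sum_UP_i(\delta)=1\le\sum_UP_i(\delta+c^\star+8),$$

so $c^\star\ge-8$. By (7) and convexity, $1\ge\sum_U[q_i+P_i'(\delta)(c^\star-\hat\ell_i)]$. This gives the upper bound on $c^\star$.

Convexity also gives $\nu=\sum_U(q_k-p_k)\le\delta\sum_UP_k'(\delta)$, that is, $\pi_i\nu\le\delta P_i'(\delta)$. By (6),

$$\frac1{p_i}-\frac1{q_i}=\int_0^\delta\frac{P_i'(y)}{P_i(y)^2}\,dy\ge\frac{\delta P_i'(\delta)}{q_i^2}\ge\frac{\pi_i\nu}{q_i^2}.$$

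If $p_i\le\nu$, multiplying by $q_i^2/p_i$ shows that $(q_i/p_i)^2\ge q_i/p_i+\pi_i\ge1+\pi_i$. Therefore $g_i\ge2b_i\log(1+\pi_i)\ge\pi_ib_i$. ∎

*Proof of Lemma 4.2.* Let $\Pi=\sum_V(r_i(z_i)+8A_i)$. By (8) and Lemmas 4.4 and 4.5, every $c\le1/(4\bar A)$ satisfies

$$X\le\Pi-\sum_{i\in U}g_i+E(c),\qquad E(c)=\sum_{i\in V}a_ip_i(c-\hat\ell_i)^2+M_U(c)-M_U(c^\star).$$

Let $k=i^t$. If $c^\star>0$, Lemma 4.6 shows that $k\in U$ and $c^\star\le\pi_k/p_k$. In that event $\hat\ell$ vanishes on $V$. We choose $c$ according to three cases.

*Case 1: $c^\star\le0$.* Take $c=c^\star$. Then $E(c)\le\sum_Va_ip_i(8+\hat\ell_i)^2$.

*Case 2: $c^\star>0$ and $p_k\ge\max\{4\bar A,\nu\}$.* Take $c=c^\star$, which is at most $1/(4\bar A)$. Then

$$E(c)\le\bar A\nu\,\pi_k^2/p_k^2\le\bar A\pi_k/p_k.$$

*Case 3: $c^\star>0$ and $p_k<\max\{4\bar A,\nu\}$.* Take $c=0$. Since $M_U$ is convex, $E(0)\le-c^\star M_U'(0)$. Using $\tilde P_i\ge P_i$ and (6),

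$$-M_U'(0)=\sum_{i\in U}\big(p_i-\tilde P_i(-\hat\ell_i)\big)\le p_k-P_k(-\hat\ell_k)\le\min\{p_k,\ a_kp_k\hat\ell_k\}\le b_k.$$

Thus $E(0)\le\pi_kb_k/p_k$. If $p_k<4\bar A$, then $b_k\le4\bar A$. Otherwise $p_k<\nu$, and Lemma 4.6 gives $\pi_kb_k\le g_k$.

In all three cases,

$$X\le\Pi-\sum_{i\in U}g_i+\sum_{i\in V}a_ip_i(8+\hat\ell_i)^2+\sum_{i\in U}\frac{\mathbb I\{i^t=i\}}{p_i}\big(4\bar A\pi_i+g_i\big).$$

Apart from $i^t$ and $\hat\ell$, everything on the right is determined by the past. The terms $g_i$ therefore cancel in conditional expectation. Since $p_i\mathbb E^t[(8+\hat\ell_i)^2]\le81$, we obtain

$$\mathbb E^t[X]\le93\bar A+\sum_{i\in V}r_i(z_i).$$

Finally, for $i\in V$,

$$r_i(z_i)=8A_i\Big(1-\omega+\omega\frac{h(z_i)}{z_ih'(z_i)}\Big)\le16\kappa A_i.$$

Here we used that $h(z)/(zh'(z))$ is at most $0$ for the log-barrier, equals $1/\beta$ for the Tsallis entropy, and is at most $2$ for the Shannon entropy. ∎

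## 5 Conclusions

FTRL with arm-dependent learning rates can achieve BOBW bounds that do not charge for exactly optimal arms. The growth of the regularizer on those arms pays for the noise they introduce. This removes $|U|/\Delta_{\min}$, the additive terms in $K$, and the auxiliary log-barrier from all three MAB theorems of Jin et al. (2023).

Three questions remain. We do not know whether the log-barrier result holds without the linear bonus, whether the factor $\sqrt{\log K}$ for $\beta<1/2$ is present in the actual regret, or whether the second logarithm for the Shannon entropy can be avoided.

## Appendix A. Proofs for the Results in Table 1

### A.1 Proof of Theorem 4.1

Since $q^t$ is determined by the past and supported on $U$, we have $\mathbb E\sum_t(\langle q^t,\ell^t\rangle-\ell^t_{i^\star})\le D$. The estimators are unbiased, so

$$\mathrm{Reg}^T\le D+G^1-\mathbb E[G^{T+1}]+\sum_{t=1}^T\mathbb E[X^t].$$

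All terms are integrable because $\mathbb E[\hat L_i^t]\le T$ and $\gamma_i^t,B_i^t$ are bounded. Lemma 4.2 handles the sum, and it remains to bound the two boundary terms.

Both $p^1$ and $q^1$ are uniform on their supports, and $h$ is increasing. Hence $G^1\le32K^\beta h(1/K)|V|\le O(\iota|V|)$.

For $\beta>0$ we have $h(0)=0$. The objective over $[K]$ then takes the value $\Phi_U^{T+1}$ at $q^{T+1}$, so $G^{T+1}\ge0$.

For the log-barrier, let $\epsilon=1/(2T)$, so that $\epsilon|V|\le1/2$. Evaluate the objective at the point with coordinates $\epsilon$ on $V$ and $(1-\epsilon|V|)q_i^{T+1}$ on $U$. This gives

$$-G^{T+1}\le\sum_{i\in V}\big(\epsilon\hat L_i^{T+1}+\gamma_i^{T+1}\log(2T)\big)+\epsilon|V|\Big(\max_iB_i^{T+1}+2\sum_{i\in U}\gamma_i^{T+1}\Big).$$

Here $s_i^t\le1/4$ and $\gamma_i^{t+1}-\gamma_i^t=\omega s_i^tp_i^t=8\omega A_i^t$. Thus $B_i^{T+1}\le T$ and $\sum_i\gamma_i^{T+1}\le33T$. Since $\omega\log(2T)\le1$,

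$$-\mathbb E[G^{T+1}]\le O(\iota|V|)+8\,\mathbb E\Big[\sum_{i\in V}\sum_tA_i^t\Big].\qquad∎$$

### A.2 Sums Generated by the Learning Rate

Fix an arm and omit its index. Let $y^t=(z^t)^{2-\beta}h'(z^t)/\omega$. For the log-barrier, Tsallis and Shannon cases, respectively, this equals

$$\frac{z^t}\omega,\qquad\frac{z^t}{\omega(1-\beta)},\qquad z^t\log\frac e{z^t}.$$

For $n\le T$, write $Z=\sum_{t\le n}z^t\le n$ and $Y=\sum_{t\le n}y^t$. The following lemma refines the argument behind Lemma 4.2 of Jin et al. (2023).

**Lemma A.1.** *The following hold on every trajectory.*

*(a)* $\sum_{t\le n}A^t\le3\sqrt{Y(1+\beta\log(n/Z))}$.

*(b) If $\beta\in[1/2,1]$ and $1\le S\le n$, then $\sum_{S\le t\le n}A^t\le2\sqrt{Y\log(en/S)}$.*

*(c) For $n=T$, the difference $Z-N$ is $0$ for the log-barrier, at most $1+\frac{1+\beta\log(T/K)}{\omega(1-\beta)}$ for the Tsallis entropy, and at most $1+\log^2(eT)$ for the Shannon entropy.*

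*Proof.* The update and (4) give

$$\gamma^{t+1}/\gamma^t=1+8(A^t)^2/y^t\le5/4.\tag{9}$$

In particular, $(A^t)^2/y^t\le\log(\gamma^{t+1}/\gamma^t)$. Let $\mathcal T$ be any set of rounds on which $\Gamma_0\le\gamma^t\le\Gamma_1$. Cauchy–Schwarz and telescoping give

$$\sum_{t\in\mathcal T}A^t\le\sqrt{\log(e\Gamma_1/\Gamma_0)\sum_{t\in\mathcal T}y^t}.\tag{10}$$

For (a) and (b), take $\Gamma_1=n^\beta Z^{1-\beta}/\sqrt Y$. By concavity, the rounds with $\gamma^t>\Gamma_1$ contribute at most $\sum_{t\le n}(z^t)^{1-\beta}/\Gamma_1\le\sqrt Y$.

(a) Take $\Gamma_0=Z/\sqrt Y\le\Gamma_1$. Since $zh'(z)\le h'(1)$ and $Y\ge Zh'(1)/\omega$,

$$A^t=\frac{z^th'(z^t)}{8\omega}(\gamma^{t+1}-\gamma^t)\le\frac Y{8Z}(\gamma^{t+1}-\gamma^t).$$

The rounds with $\gamma^t<\Gamma_0$ therefore contribute at most $\frac Y{8Z}\cdot\frac54\Gamma_0\le\sqrt Y$. Apply (10) to the remaining rounds.

(b) For $t\le n$, (9) gives

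$$(\gamma^{t+1})^2\ge16\sum_{\tau\le t}\frac{(z^\tau)^{2-2\beta}}{y^\tau}\ge\frac{16\,t^{2\beta}Z^{2-2\beta}}Y.$$

For the Tsallis entropy, the last step uses $y^\tau=z^\tau Y/Z$ and Jensen's inequality for the convex nonincreasing function $x^{1-2\beta}$. For the Shannon entropy it is $\sum_{\tau\le t}1/y^\tau\ge t^2/Y$. Hence $\gamma^t\ge\frac45\gamma^{t+1}\ge\Gamma_0:=S^\beta Z^{1-\beta}/\sqrt Y$ for all $t\in[S,n]$. Apply (10).

(c) Only rounds with $z^t>p^t$ contribute, and there are none when $\beta=0$. In such a round, $A^t=z^t=(\gamma^t)^{-1/\beta}$. Those with $z^t<1/T$ contribute at most $1$ in total. On the set $\mathcal T$ of the others, $K^\beta\le\gamma^t\le T^\beta$. Squaring (10) and dividing by $\sum_{\mathcal T}z^t$ gives

$$\sum_{t\in\mathcal T}z^t\le\big(1+\beta\log(T/K)\big)\max_{t\in\mathcal T}\frac{y^t}{z^t}.$$

The maximum is $1/(\omega(1-\beta))$ for the Tsallis entropy and at most $\log(eT)$ for the Shannon entropy. ∎

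Below, $Z_i$ and $Y_i$ refer to arm $i$ with $n=T$. Since $\gamma_i^t\ge K^\beta$, we have $z_i^t\le p_i^t+1/K$, and so $\sum_iz_i^t\le2$.

**Lemma A.2.** *For every set $I$ of $k\ge1$ arms,*

$$\kappa\sum_{i\in I}\sum_{t\le T}A_i^t=O(\mathbb W(k)),\qquad\min\{T,\iota k\}=O(\mathbb W(k)).$$

*Proof.* Suppose $\beta<1/2$. Since $\log x\le x$, we have $Z_i\log(T/Z_i)\le Z_i\log k+T/k$. Combine this with $Y_i\le2Z_i/\omega$, Lemma A.1(a) and Cauchy–Schwarz to get

$$\sum_{i\in I}\sum_{t\le T}A_i^t=O\Big(\sqrt{kT(1+\beta\log k)/\omega}\Big).$$

Multiplying by $\kappa$ gives the first claim, including for $\beta=0$.

Suppose $\beta\ge1/2$, so that $\kappa\le2$. Let $\mu=1/(1-\beta)$ for the Tsallis entropy and $\mu=\log(ek)$ for the Shannon entropy. Then $\sum_{i\in I}y_i^t\le2\mu$. In the Shannon case this follows from $z\log(e/z)\le z\log k+1/k$.

By Lemma A.1(b) and Cauchy–Schwarz, the rounds in $(m/2,m]$ contribute $O(\sqrt{\mu km})$ for every integer $m\le T$. Summing over $m=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ gives

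$$\sum_{i\in I}\sum_{t\le n}A_i^t=O(\sqrt{\mu kn})\qquad(n\le T).\tag{11}$$

Taking $n=T$ proves the first claim.

For the log-barrier and the Tsallis entropy, the second claim follows from $\min\{T,x\}\le\sqrt{Tx}$. For the Shannon entropy, first use $k\log(eT)\le k\log(ek)+\sqrt{kT}$. ∎

**Lemma A.3.** *For every $\Delta\in[0,1]^K$ with support $V$,*

$$\iota|V|+\kappa\sum_{i\in V}\sum_{t\le T}A_i^t=O\bigg(\sqrt{\mathbb H(\Delta)\sum_{i\in V}\Delta_iN_i}+\mathbb H(\Delta)\bigg).$$

*Proof.* Write $\mathbb H(\Delta)=\sum_VJ_i/\Delta_i$, where $J_i\ge1$ is read off from the relevant theorem. For $x\ge1$,

$$\log(ex)\le\log(e+x\Delta_i^2)+\frac2{\Delta_i}\le\frac{3\log(e+x\Delta_i^2)}{\Delta_i}.$$

Use this with $x=T$ or $x=T/i\ge T/K$. Together with Lemma A.1(c) and $\omega\ge\beta$, it gives in every configuration

$$\iota=O(J_i/\Delta_i),\qquad Z_i\le N_i+O(J_i/\Delta_i^2).\tag{12}$$

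By (12) and Cauchy–Schwarz, it suffices to prove

$$\kappa\sum_{i\in V}\sum_{t\le T}A_i^t=O\Big(\sum_{i\in V}\sqrt{J_iZ_i}+\mathbb H(\Delta)\Big).\tag{13}$$

Put $\Lambda_i=\log(e+T\Delta_i^2)$.

*Log-barrier.* Lemma A.1(a) is exactly $\sum_tA_i^t\le3\sqrt{J_iZ_i}$.

*Tsallis, $\beta<1/2$.* We have $Z_i\log(T/Z_i)\le Z_i\Lambda_i+\Delta_i^{-2}$. Lemma A.1(a) then gives $\kappa\sum_tA_i^t=O(\sqrt{J_iZ_i}+\sqrt\kappa/\Delta_i)$, and $\sqrt\kappa\le J_i$.

*Shannon.* Jensen's inequality gives $Y_i\le Z_i\log(eT/Z_i)$. Apply Lemma A.1(a), and then $1+2\log u\le2u$ with $u=1/(\Delta_i\sqrt{Z_i})$:

$$\sum_tA_i^t\le3\sqrt{Z_i}\log(eT/Z_i)\le3\Lambda_i\sqrt{Z_i}+6/\Delta_i.$$

Since $J_i=\Lambda_i^2$, this proves (13).

*Tsallis, $\beta\ge1/2$.* For each integer $j\ge0$ with $2^j\le|V|$, let

$$V_j=\{i\in V:2^j\le i<2^{j+1}\},\qquad S_j=2^{j+1}/\Delta_{2^j}^2.$$

For $i\in V_j$ we have $S_j\ge i/\Delta_i^2\ge1$. By Lemma A.1(b), the rounds $t\ge S_j$, if there are any, contribute $O(\sqrt{J_iZ_i})$ for this arm. By (11), the earlier rounds contribute $O\big(2^j/(\Delta_{2^j}\sqrt{1-\beta})\big)$ for all of $V_j$ together. The gaps are sorted, so $\sum_j2^j/\Delta_{2^j}\le2\sum_V1/\Delta_i$. The earlier rounds thus contribute $O(\mathbb H(\Delta))$ in total. ∎

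### A.3 Proof of Theorems 3.1–3.3

Apply Theorem 4.1 to the set $\{i^\star\}$, for which the drift (2) is zero. With Lemma A.2 and $\mathrm{Reg}^T\le T$, this gives

$$\mathrm{Reg}^T=O\big(\min\{T,\iota K\}+\mathbb W(K)\big)=O(\mathbb W(K)).$$

Now let $\Delta\in[0,1]^K$ be any vector with nonempty zero set $U$ and support $V$. We claim that, in every environment,

$$\mathrm{Reg}^T\le\frac12\sum_{i\in V}\Delta_i\mathbb E[N_i]+O\big(\mathbb H(\Delta)+\min\{D,\mathbb W(|U|)\}\big).\tag{14}$$

To get the bound with $D$, apply Theorem 4.1 to $U$, followed by Lemma A.3 and the AM–GM inequality.

To get the bound with $\mathbb W(|U|)$, apply Theorem 4.1 to $\{i^\star\}$. Treat the arms of $V$ as before and the arms of $U$ by Lemma A.2. Since $\mathrm{Reg}^T\le T$ and all terms of the bound are nonnegative, the term $\iota|U|$ can be replaced by $\min\{T,\iota|U|\}=O(\mathbb W(|U|))$. This proves (14).

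Finally, suppose (1) holds, and apply (14) to $\lambda\Delta$ with $\lambda\in(0,1]$. The first term is at most $\frac\lambda2(\mathrm{Reg}^T+C)$. Rearranging and taking the infimum over $\lambda$ proves (3). ∎

## Appendix B. Proofs of Propositions 3.4–3.6

### B.1 Proof of Proposition 3.4

We use the construction of Auer et al. (2002b). In the base environment, the $m$ arms of $U$ have independent Bernoulli$(1/2)$ losses and all other arms have loss $1$. Some $k\in U$ is pulled at most $T/m$ times in expectation.

Lower the mean of arm $k$ by $\epsilon=d/T\le1/6$. The new environment satisfies (1) with $C=0$ and the stated $\Delta$, and it has $D=\epsilon T=d$.

We have $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2-\epsilon))\le4\epsilon^2$. By the chain rule and Pinsker's inequality, the expected number of pulls of $k$ in the new environment is at most

$$T/m+T\sqrt{2\epsilon^2T/m}\le3T/4.$$

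Every other pull costs at least $\epsilon$, so $\mathrm{Reg}^T\ge d/4$. ∎

### B.2 Proof of Proposition 3.5

The algorithm in question is FTRL with importance-weighted estimators and the regularizer $\sum_i\gamma_i^tp_i\log(p_i/e)$, where

$$\gamma_i^t=\theta\sqrt{1+\sum_{\tau<t}\frac1{\max\{p_i^\tau,1/T\}}},\qquad\theta=(\log T)^{-1/2}.$$

Since $\hat L_1^t=0$, its optimality condition is

$$\gamma_2^t\log(1/p_2^t)=\hat L_2^t+\gamma_1^t\log(1/p_1^t).\tag{15}$$

All estimates below are for large $T$. Consider the event that the first three pulls are $2,2,1$. After the first pull, arm 2 has probability

$$\epsilon=\big(1+e^{2/(\sqrt3\,\theta)}\big)^{-1}=e^{-\Theta(\sqrt{\log T})}.$$

After the second pull, (15) shows that in round $t=3$,

$$\log(1/p_2^t)\ge\frac{2+1/\epsilon}{\theta\sqrt{3+1/\epsilon}}\ge\epsilon^{-1/2}\ge\log T.$$

The event therefore has probability at least $\epsilon/4$. On it, $\gamma_2^t\ge\theta\sqrt T$ for all $t\ge4$.

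We show by induction that, on this event, $p_2^t\ge1/2$ and $p_1^t\ge T^{-1/2}$ for $4\le t\le T^{2/5}$. Arm 1 has probability at least $1/2$ in the first three rounds. So if the claim holds in rounds $4,\dots,t-1$, then

$$\gamma_2^t\le\sqrt T,\qquad\gamma_1^t\le T^{9/20},\qquad2\le\hat L_2^t\le2+1/\epsilon+2t\le T^{9/20}.$$

If $p_2^t<1/2$, the left side of (15) is at least $\theta\sqrt T\log2$ and the right side is at most $2T^{9/20}$, a contradiction. Also, (15) gives $\log(1/p_2^t)\ge2/\sqrt T$, so $p_1^t\ge T^{-1/2}$. This completes the induction.

The regret equals $\mathbb E[N_2]$, which is at least $\frac\epsilon8(T^{2/5}-4)\ge T^{1/3}$. ∎

### B.3 Proof of Proposition 3.6

*The case $\beta\ge1/2$.* Put $x_i^t=\max\{p_i^t,1/T\}$ and $\bar x_i^t=\frac1t\sum_{\tau\le t}x_i^\tau$. By Jensen's inequality, the $(i,t)$ term of $\Sigma$ is at most

$$\frac{(x_i^t)^{1-\beta}(\bar x_i^t)^{\beta-1/2}}{\sqrt t}\le\sqrt{\frac{x_i^t+\bar x_i^t}t}.$$

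Since $\sum_i(x_i^t+\bar x_i^t)\le4$, Cauchy–Schwarz gives $\Sigma\le\sum_t2\sqrt{K/t}\le4\sqrt{KT}$.

*The case $\beta<1/2$.* Let $k=K-1$, $\eta=\sum_{j\le k}1/j\ge3/2$, and $T=kn$. Split time into $k$ blocks of length $n$. Give arm $i\le k$ probability $0$ before block $i$, and probability $1/(j\eta)$ in block $i+j-1$ for $1\le j\le k-i+1$. These probabilities sum to at most $1$ in each round, and arm $K$ receives the rest.

Take $n$ large in terms of $k$ and $\beta$. Throughout block $i+j-1$, the squared denominator for arm $i$ is at most

$$1+T^{2\beta}+n\sum_{l\le j}(l\eta)^{2\beta-1}\le\frac n\beta\,\eta^{2\beta-1}j^{2\beta},$$

because $\sum_{l\le j}l^{2\beta-1}\le j^{2\beta}/(2\beta)$ and $T^{2\beta}=o(n)$. The numerators in this block sum to $n(j\eta)^{\beta-1}$. The block therefore contributes at least $\sqrt{\beta n/\eta}\,/j$ for arm $i$.

Since $\sum_{i\le k}\sum_{j\le k-i+1}1/j=(k+1)\eta-k\ge k\eta/3$, we conclude that

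$$\Sigma\ge\tfrac13\sqrt{\beta kT\eta}=\Omega\big(\sqrt{\beta KT\log K}\big).\qquad∎$$
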